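# Noisy Searching in Rounds: Tight Bounds for Fixed and Variable Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much adaptivity the noisy search bounds of Zhu, Wang, Ghaddar, Jiao and Wang (2023) require. A new element must be located in a sorted list of $K$ elements with error probability at most $\delta<0.49$. Each comparison is flipped independently with a known probability $p\in(0,1/2)$. Zhu et al. treat one round of queries and unlimited rounds. For every number of rounds $r$, we determine both the fixed-length (hard budget) and the variable-length (expected) query complexity, up to constants independent of $K,\delta,p$ and $r$.

For fixed $p$ and $r$, the fixed-length complexity is $\Theta(K^{1/r}\log(1/\delta))$. The variable-length complexity has the same order for $r\le2$. For $r\ge3$ it is $\Theta\big((K\log^2(1/\delta))^{1/r}+\log(1/\delta)\big)$, except near $\log(1/\delta)=K^{1/(r-2)}$, where an extra factor as large as $\log^*K$ is unavoidable. For example, with fixed $p$ and $\delta=e^{-K}$, three rounds cost $\Theta(K^{4/3})$ under a hard budget and $\Theta(K\log^*K)$ in expectation. At the same $p$ and $\delta$, three-round sorting needs $\Omega(K^2\log^*K)$ comparisons, against $\Theta(K^2)$ with unlimited rounds.

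## I. Introduction

In the model of Feige et al. (1994), every query is answered through a binary symmetric channel $\mathsf{BSC}(p)$. Zhu et al. (2023) examined how the query complexity in this model depends jointly on the size $K$, the noise $p$ and the error probability $\delta$. They considered three settings:

- fixed length with adaptive sampling;
- fixed length with non-adaptive sampling;
- variable length with adaptive sampling.

Consider the $\mathsf{SEARCH}$ function, which has $N=K+1$ possible values. Put $D=D_{\mathsf{KL}}(p\|1-p)$ and
$$a=1+\frac1D,\qquad b=a+\frac{\log(1/\delta)}{D},\qquad \ell=\frac ba .$$
Up to constants, $a$ equals $1/(1-H(p))$ and is the cost of settling one comparison with constant confidence. Likewise $b$ is the cost of settling it with error $\delta$. Zhu et al. show that non-adaptive search needs $\Omega(Kb)$ queries, and that adaptive variable-length search costs $\Theta(a\log K+b)$. Their lower bounds for fixed and variable length coincide. This leaves two questions:

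- What does search cost when the queries must be submitted in $r$ rounds?
- Does a hard budget ever cost more than a budget in expectation, beyond a constant factor?

Table I answers both. Its one further parameter is
$$\Lambda=\max\{0,\ \log^*\ell-\log^*B\},\qquad B=\max\Big\{D,\ r,\ \frac{(\ell/r)^{r-2}}{N}\Big\}. \tag{1}$$

| Rounds | Fixed length (Thm II.1) | Variable length (Thm III.1) |
|---|---|---|
| $r=1,2$ | $\Theta(N^{1/r}b)$ | $\Theta(N^{1/r}b)$ |
| $3\le r\le\log_2N$ | $\Theta\big(N^{1/r}(ra+b)\big)$ | $\Theta\big(ra(N\ell^2)^{1/r}+b(1+\Lambda)\big)$ |
| $r>\log_2N$ | $\Theta(a\log N+b)$ | $\Theta(a\log N+b)$ (Zhu et al.) |

*Table I. Query complexity of $\mathsf{SEARCH}$ for $K\ge2$, known $p\in(0,1/2)$ and $\delta<0.49$. All constants are absolute.*

The two columns agree in the non-adaptive and fully adaptive cases, but they separate from three rounds on. Under a hard budget, the adaptive cost $O(a\log N+b)$ requires $\Omega(\log N)$ rounds, whatever $p$ and $\delta$ are. In expectation, a constant number of rounds can suffice. For fixed $p$ and $\delta=e^{-K}$ the orders are as follows.

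| Rounds | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Fixed length | $K^2$ | $K^{3/2}$ | $K^{4/3}$ | $K^{5/4}$ | $K^{6/5}$ |
| Variable length | $K^2$ | $K^{3/2}$ | $K\log^*K$ | $K$ | $K$ |

Both unusual features of the variable-length bound come from the last two rounds. The last round must spend about $b$ queries on every position not yet excluded at level $\delta$. Such positions are about $\ell$ times as numerous as the plausible ones, which produces the factor $\ell^2$.

The term $\Lambda$ arises because the next-to-last round must protect against unlikely locations of the target. An unprotected range of distances is affordable only if its far end is at most exponential in its near end. So about $\Lambda$ separate ranges must each receive about $b$ queries.

### A. Related Work

**Noisy binary searching.** Fully adaptive search goes back to Horstein (1963), Burnashev and Zigangirov (1974) and Burnashev (1976). Rivest et al. (1980) treated a bounded number of adversarial lies. Sharp leading constants were obtained more recently by Gu and Xu (2023) and Gretta and Price (2024), among others. These works do not limit the number of rounds. Our fixed-length algorithm is a batched form of the classical weighting method, with quantiles in place of the median.

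**Searching and sorting in rounds.** Without noise, searching in $r\le\log_2K$ rounds costs $\Theta(rK^{1/r})$, even with randomization and constant error (Brânzei et al., 2020). See also Alon and Azar (1988) for sorting and searching in rounds. With noise, Braverman et al. (2016) and Cohen-Addad et al. (2018) study rounds for selection problems. Braverman et al. (2019) study sorted top-$k$. They show that constant noise costs an extra factor $\Theta(\log k)$ in one or two rounds. For noisy search in $r$ rounds, the only earlier bounds we know are the noiseless and adaptive lower bounds and the upper bound by repetition. These do not distinguish fixed from variable length.

**Iterated logarithms and multistage tests.** Computing $\mathsf{OR}$ with linearly many noisy queries takes $\Theta(\log^*K)$ rounds (Goyal and Saks, 2010). In our result the iterated logarithm appears instead in the number of queries, at a fixed number of rounds. The idea of estimating first and verifying afterwards is due to Yamamoto and Itoh (1979). Lorden (1983) showed that three stages can match sequential hypothesis tests asymptotically. Our lower bounds combine the two-point method used by Zhu et al. with the likelihood sum of Shtarkov (1987).

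### B. Problem Definition and Preliminaries

The list $X_1<\dots<X_K$ is known, with $K\ge2$. The unknown position of the new element is $v\in\{0,\dots,K\}$. Query $i\in[K]$ returns the bit $\mathbb 1\{v\ge i\}$ through $\mathsf{BSC}(p)$, with fresh noise each time. It *separates* positions $u<u'$ if $u<i\le u'$.

An *$r$-round algorithm* submits a finite, possibly empty, multiset of queries in each round. The multiset may depend on private coins and on the answers of earlier rounds. The algorithm must output $v$ with probability at least $1-\delta$ for every $v$. We write $F_r$ for the least hard budget of such an algorithm. We write $V_r\le F_r$ for the least expected number of queries, maximized over $v$. The law of the coins and answers under position $v$ is $\mathbb P_v$.

Logarithms are natural unless a base is shown, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We have $D=(1-2p)\log\frac{1-p}p$. With $\kappa=aD=1+D$,
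$$\ell=1+\frac{\log(1/\delta)}\kappa,\qquad e^{-\kappa\ell}\le\delta .$$

We use one earlier result (Zhu et al., 2023, Section VI; see also Burnashev, 1976). For $\delta<0.49$ and any number of rounds,
$$V_r\gtrsim a\log N+b. \tag{2}$$
Theorem II.1 attains (2) at $r=\lfloor\log_2N\rfloor$, so more rounds do not help. From now on we assume $r\le\log_2N$.

## II. Computing the SEARCH Function with Fixed Length

**Theorem II.1.** *For $1\le r\le\log_2N$, we have $F_r=\Theta\big(N^{1/r}(ra+b)\big)$.*

### A. Lower Bound

Fix an $r$-round algorithm with error at most $\delta$ and at most $T$ expected queries for every $v$. Put
$$S=100T,\qquad x=11\Big(1+\frac S{ra}\Big).$$
By (2) we have $T\gtrsim ra$, and hence
$$x\asymp\frac T{ra}. \tag{3}$$
The *truncated* algorithm stops just before any round that would take its query count above $S$. By Markov's inequality, it differs from the original with probability at most $1/100$ for every $v$.

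**Lemma II.2.** *$V_r\gtrsim raN^{1/r}$.*

*Proof.* The truncated algorithm is correct with probability at least $1/2$ for every $v$. By Lemma A.3, applied with the coins fixed, its $N$ success probabilities sum to at most $x^r$. So $x^r\ge N/2$, and (3) gives the claim. ∎

Let $\ell_0$ be a sufficiently large absolute constant. If $\ell\le\ell_0$, then $b\lesssim a$ and $\Lambda\lesssim1$. In that case Lemma II.2 already gives the lower bounds of Theorems II.1 and III.1. In the remaining lower-bound proofs we therefore assume $\ell>\ell_0$. Then
$$m:=\frac{\log(1/\delta)}{8D}\in\Big[\frac b{16},\frac b8\Big],\qquad\delta\le e^{-\ell/2}. \tag{4}$$

*Proof of the lower bound in Theorem II.1.* Suppose the algorithm never makes more than $T$ queries. It remains to show $T\gtrsim N^{1/r}b$. If $N^{1/r}\le8$, this follows from (2). Otherwise let $n=\lfloor(N/2)^{1/r}\rfloor\ge N^{1/r}/4$.

Let $I_0$ consist of the first $2n^r$ positions. Split it into $n$ equal intervals, split each of these in the same way, and continue for $r$ levels. Draw $v$ uniformly from $I_0$. Let $I_t$ be the level-$t$ interval containing $v$, so that $|I_r|=2$. Let $\mathbb H_v$ be the law obtained by answering round $t$ as if the position were $\min I_t$.

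Under this law, the answers before round $t$ depend on $v$ only through $I_{t-1}$. Given the queries of round $t$ and $I_{t-1}$, the interval $I_t$ is therefore uniform among $n$ choices. A query in round $t$ receives different noiseless bits under $\mathbb H_v$ and $\mathbb P_v$ only if it separates two points of $I_t$. This happens for at most one of the $n$ choices.

The budget $T$ holds for all answer sequences, and hence also under $\mathbb H_v$. So the expected number of queries with differing bits is at most $T/n$.

The output depends on $v$ only through $I_r$, so it is wrong with probability at least $1/2$. Thus for some $v$, with $\mathbb H_v$-probability at least $1/4$, the output is wrong and at most $4T/n$ queries have differing bits. Lemma A.2 gives
$$\tfrac1{16}\le\delta\,e^{8DT/n}.$$
By (4), $T\gtrsim nb$. ∎

### B. Upper Bound

We state the algorithm for a general number $M$ of positions and a general confidence level $g$, because Section III uses it as a subroutine.

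> **Algorithm 1: Fixed-length search among $M$ positions in $k$ rounds**
>
> Set $n=192M^{1/k}$ and $\lambda=3+2\kappa g/k$. A *vote* on a query is the majority of its repetitions, whose number is the least odd integer that is at least $4\lambda/D$. Start with equal weights $\pi(0),\dots,\pi(M-1)$. In each round:
>
> 1. Normalize $\pi$ to total weight $1$. Put $\sigma_0=0$ and $\sigma_i=\sigma_{i-1}+n(\pi(i-1)+\pi(i))$.
> 2. Take $\lfloor\sigma_i\rfloor-\lfloor\sigma_{i-1}\rfloor$ independent votes on query $i$, for $1\le i<M$.
> 3. Divide $\pi(u)$ by $4$ for each vote that contradicts position $u$.
>
> Output a position of largest weight.

**Proposition II.3.** *For all integers $k,M\ge1$ and all $g\ge1$, Algorithm 1 has error at most $e^{-\kappa g}$ and always makes $O(aM^{1/k}(k+g))$ queries.*

The proof is in Appendix B. Taking $k=r$, $M=N$ and $g=\ell$ completes Theorem II.1.

**Remark II.4.** At $r=\lfloor\log_2N\rfloor$, the theorem matches the fixed-length lower bound of Zhu et al. for all $p$ and $\delta$, including when both tend to zero. That endpoint can also be reached by adding majority votes to the tree walk of Feige et al. For smaller $r$, the theorem gives
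$$F_r\gtrsim\frac{rN^{1/r}}{\log N}\,(a\log N+b).$$
So $\Omega(\log N)$ rounds are necessary to come within a constant factor of the adaptive cost.

## III. Matching Bounds for Variable Length

**Theorem III.1.** *Let $r\le\log_2N$. If $r\in\{1,2\}$, then $V_r=\Theta(N^{1/r}b)$. If $r\ge3$, then, with $\Lambda$ as in (1),*
$$V_r=\Theta\Big(ra\,(N\ell^2)^{1/r}+b\,(1+\Lambda)\Big).$$

**Remark III.2.** Fix $p$ and $r\ge3$. The term $b\Lambda$ affects the order only when $\ell^{r-2}$ is within a factor $\log K$ of $K$. At $\ell\asymp K^{1/(r-2)}$ we get $V_r\asymp\ell\log^*K$. For $\ell\le K^{1/r}$ we get $F_r/V_r\asymp\ell^{1-2/r}$.

### A. Lower Bound

We keep $T,S,x,m$ from Section II-A, where $T$ bounds only the expected number of queries, and we assume $\ell>\ell_0$. Let $Q_t(u,u')$ count the queries in rounds $1,\dots,t$ that separate $u$ from $u'$, with $Q_0=0$. Let $\widetilde Q_t$ be the same count for the truncated algorithm.

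The first lemma shows that an interval left insufficiently queried must be paid for in the last round, even if this happens rarely.

**Lemma III.3.** *Let $0\le u<u+w\le K$ and $\eta=\mathbb P_u\big(Q_{r-1}(u,u+w)\le m\big)$. If $\eta>4\delta^{1/4}$, then $T\ge\eta wm/2$.*

*Proof.* Suppose $T<\eta wm/2$. Let $Z_i$ be the number of times query $i$ is made in round $r$. Some $i\in(u,u+w]$ has $\mathbb E_uZ_i\le T/w$, and therefore $\mathbb P_u(Z_i>m)\le\eta/2$. Hence the event
$$\mathcal G=\{Q_{r-1}(u,u+w)\le m,\ Z_i\le m\}$$
has $\mathbb P_u(\mathcal G)\ge\eta/2$. This event does not depend on the answers of round $r$.

Let $\mathbb H$ answer the first $r-1$ rounds according to position $u$, and the last round according to position $i$. Then $\mathbb H(\mathcal G)\ge\eta/2$. Consequently, for some $u'\in\{i-1,i\}$,
$$\mathbb H(\mathcal G,\ \text{output}\ne u')\ge\eta/4.$$
On $\mathcal G$, the laws $\mathbb H$ and $\mathbb P_{u'}$ use different bits for at most $m$ queries before the last round and at most $m$ queries in it. By Lemma A.2,
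$$(\eta/4)^2\le\delta e^{4Dm}=\delta^{1/2}.$$
This contradicts $\eta>4\delta^{1/4}$. ∎

The second lemma limits how many queries the algorithm can place near the target.

**Lemma III.4.** *Let the true position $U$ be uniform on $\{0,\dots,\lfloor K/2\rfloor\}$. For integers $1\le w\le K/2$ and $t\in\{r-2,r-1\}$ with $t\ge1$,*
$$\mathbb E\,\widetilde Q_t(U,U+w)\le\frac{4ra\,x^tw}N .$$

*Proof.* Fix the coins. The queries of the first $t$ rounds are a function of the answers $y$ of the first $t-1$ rounds. Each query separates $u$ from $u+w$ for at most $w$ values of $u$. So $\sum_u\widetilde Q_t(u,u+w)\le Sw$ for every $y$. Since $U$ takes at least $N/2$ values, the expectation is at most
$$\frac{2Sw}N\sum_y\max_v\mathbb P_v(y).$$
Put $k=t-1\ge r-3$. If $k=0$, the sum equals $1$. Otherwise Lemma A.3 bounds it by $(r/k)^kx^k\le e^{r-k}x^k\le e^3x^k$. Finally, $S\le rax/11$ and $2e^3/11<4$. ∎

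*Proof of the lower bound in Theorem III.1.* For $r=1$, Lemma III.3 with $u=0$, $w=K$ and $\eta=1$ gives $T\gtrsim Nb$. Now let $r\ge2$. By (2), $T\gtrsim b$.

**Step 1: $T\gtrsim ra(N\ell^2)^{1/r}$.** Let $w=\lceil8T/m\rceil$, so that $w\lesssim T/b$. If $w>K/2$, then $T\gtrsim Nb\gtrsim rN^{1/r}b$, which suffices.

Otherwise, for every $u\le K/2$,
$$\mathbb P_u\big(Q_{r-1}(u,u+w)\le m\big)\le\tfrac12 .$$
Indeed, $4\delta^{1/4}<1/2$, so a larger probability would give $T\ge wm/4\ge2T$ by Lemma III.3. It follows that $\widetilde Q_{r-1}(U,U+w)>m$ with probability at least $0.49$. By Lemma III.4 and (3),
$$b\lesssim\frac{ra\,x^{r-1}w}N\lesssim\frac{r^2a^2x^r}{Nb}.$$
Thus $x^r\gtrsim N\ell^2/r^2$. Since $r^{2/r}$ is bounded, (3) gives the claim. This also settles the case $r=2$.

**Step 2: $T\gtrsim b(1+\Lambda)$ for $r\ge3$.** Define
$$\mu=\frac{4rx^{r-2}}N,\qquad J=\Big\lceil\frac{20T}m\Big\rceil,$$
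and the scales
$$d_1=\big\lceil\max\{100,\ T/m,\ 20\kappa\mu\}\big\rceil,\qquad d_{j+1}=\big\lceil e^{2d_j^2}\big\rceil .$$
We claim that
$$d_{J+1}>\ell^{1/4}. \tag{5}$$

Suppose not. Then $\mu\le\ell^{1/4}/20$. By (3), we also have $\mu\ge4rx/N\gtrsim\ell/N$. Hence $N\gtrsim\ell^{3/4}$. Since $\ell>\ell_0$, it follows that
$$d_{J+1}\le K/2,\qquad\mu a\,d_{J+1}\le a\sqrt\ell/20\le m/20 .$$

For $u\le K/2$ and $j\in[J]$, let $\mathcal E_{u,j}$ be the event that all of the following hold:

1. $Q_{r-2}(u,u+d_j)\le10\mu a\,d_j$.
2. $Q_{r-2}(u,u+d_{j+1})\le m/2$.
3. At most $m/2$ queries of round $r-1$ separate $u+d_j$ from $u+d_{j+1}$.

Draw $U$ as in Lemma III.4, and draw $j$ independently and uniformly from $[J]$. By that lemma and Markov's inequality, conditions 1 and 2 each fail for the truncated algorithm with probability at most $1/10$.

The intervals $(U+d_j,U+d_{j+1}]$ are disjoint for different $j$. So the count in condition 3 has mean at most $T/J\le m/20$, and that condition fails with probability at most $1/10$. Adding $1/100$ for truncation, we find a fixed pair $(u,j)$ with $\mathbb P_u(\mathcal E_{u,j})\ge1/2$.

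The event $\mathcal E_{u,j}$ is determined by the coins and the answers of the first $r-2$ rounds. We now move the true position to $u+d_j$. Apply Lemma A.2 to those $r-2$ rounds only, using condition 1:
$$\mathbb P_{u+d_j}(\mathcal E_{u,j})\ge\tfrac14e^{-20\kappa\mu d_j}\ge\tfrac14e^{-d_j^2}\ge\tfrac14e^{-\sqrt\ell}>4\delta^{1/4}.$$
The last inequality uses (4).

Conditions 2 and 3 imply $Q_{r-1}(u+d_j,u+d_{j+1})\le m$. Also $d_{j+1}-d_j>8d_je^{d_j^2}$. Lemma III.3 therefore gives
$$T\ge\tfrac18e^{-d_j^2}(d_{j+1}-d_j)\,m>d_jm\ge T.$$
This contradiction proves (5).

Since $d_{j+1}\le\exp(\exp d_j)$, inequality (5) yields
$$\log^*\ell\le\log^*d_1+2J+O(1).$$
Put $\tau=1+T/b$, so that $J\lesssim\tau$. By (3), $x\le C\tau\ell/r$ for an absolute constant $C\ge1$. The definition of $B$ then gives $\mu\le4B^2(C\tau)^B$ and $\kappa\le2B$. Hence
$$\log^*d_1\le\max\{\log^*B,\log^*\tau\}+O(1).$$
We conclude that $\Lambda\lesssim\tau$. Together with $T\gtrsim b$, this gives $T\gtrsim b(1+\Lambda)$. ∎

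### B. Upper Bound

For $r\le2$, the upper bound follows from Theorem II.1. For $r\ge3$, we compute several confidence intervals in parallel and use the last two rounds to verify them.

Suppose there are $M$ positions. For $1\le j<J$, let $\mathcal A_j$ be a $k$-round algorithm that outputs an interval $I_j$ of at most $w_j$ positions. Assume that, for every $v$, it makes at most $c_j$ queries in expectation and $\mathbb P_v(v\notin I_j)\le\varepsilon_j$, where $\varepsilon_j>0$. Let $I_J$ be the whole range, and put $w_J=M$ and $\varepsilon_0=1$. Define
$$W=1+\sum_{j=1}^J\sqrt{\varepsilon_{j-1}w_j}.$$

> **Algorithm 2: Variable-length search in $k+2$ rounds at level $g$**
>
> Set $\gamma=e^{-\kappa g}/3$.
>
> 1. In rounds $1,\dots,k$, run $\mathcal A_1,\dots,\mathcal A_{J-1}$ in parallel.
> 2. Cut each $I_j$ into at most $m_j=\lceil\sqrt{\varepsilon_{j-1}w_j}\rceil$ intervals of size at most $\lceil w_j/m_j\rceil$. All these cuts, together with the ends of the $I_j$, divide the range into *cells*.
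> 3. In round $k+1$, search among the cells with the one-round Algorithm 1, at error $\gamma$.
> 4. If the selected cell has more than $W/\gamma$ positions, output any position. Otherwise, in round $k+2$, search inside that cell with the one-round Algorithm 1, at error $\gamma$.

**Lemma III.5.** *For $g\ge1$, Algorithm 2 has error at most $e^{-\kappa g}$. Its expected number of queries is at most $\sum_{j<J}c_j+O(ag(J+W))$.*

*Proof.* If $j$ is the first index with $v\in I_j$, the true cell has at most $1+w_j/m_j$ positions. This case has probability at most $\varepsilon_{j-1}$. So the true cell has expected size at most $W$, and its size exceeds $W/\gamma$ with probability at most $\gamma$. The two one-round searches add $2\gamma$ to the error.

There are $O(J+W)$ cells. By Proposition II.3 at level $g+2$, round $k+1$ costs $O(ag(J+W))$. The cell searched in the last round has expected size at most $W+\gamma\cdot W/\gamma=2W$. That round therefore costs $O(agW)$ in expectation. ∎

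Appendix C applies the lemma twice. The first application obtains the intervals from Algorithm 1 and has a logarithmic overhead. The second obtains them from the resulting variable-length algorithm, at confidence levels that grow like a tower. This reduces the overhead to $1+\Lambda$.

## IV. Computing the SORT Function

The variable-length lower bound transfers to sorting. Here a query is a noisy comparison between any two of the $K$ elements.

**Corollary IV.1.** *Let $K\ge4$. Suppose an $r$-round algorithm sorts $K$ elements with error at most $\delta$ and at most $T$ expected comparisons on every input. Then $T\ge\frac K4V_r$, where $V_r$ refers to a list of size $\lfloor K/2\rfloor$. In particular, for fixed $p$ and $\delta=e^{-K}$, three rounds require $\Omega(K^2\log^*K)$ comparisons.*

*Proof.* Take a search instance with list size $K'=\lfloor K/2\rfloor$. Choose $s$ uniformly from $\{0,\dots,K-K'-1\}$. Add $s$ dummy elements below everything and $K-K'-1-s$ above everything. Label the resulting $K$ elements uniformly at random and run the sorter.

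Only comparisons between the new element and the original list need real queries. All others can be simulated. A correct sort reveals $v$.

For every $v$ and $s$, the sorter sees a uniformly random order, in which the new element has rank $v+s+1$. Let $t_j$ be the expected number of comparisons involving the element of rank $j$ under a uniformly random order. Then $\sum_jt_j\le2T$. Averaging over the at least $K/2$ values of $s$ gives at most $4T/K$ real queries in expectation. The last assertion follows from Theorem III.1. ∎

**Remark IV.2.** At these parameters, the adaptive bound of Zhu et al. for sorting is $\Theta(K^2)$. Three rounds therefore cannot attain it. We do not claim a matching upper bound for sorting.

## V. Conclusions and Future Work

We have determined the fixed-length and variable-length complexity of noisy search, up to absolute constants, in all of $K$, $\delta<0.49$, $p$ and $r$. The two complexities have the same order for one round, two rounds and unlimited rounds, and they can differ polynomially in between. The leading constants remain open, as does the tightness of the $\Omega(K^2\log^*K)$ bound for three-round sorting.

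## Appendix A. Useful Lemmas

Write $\theta=\log\frac{1-p}p$, so that $D=\theta\tanh(\theta/2)$.

**Lemma A.1 (Majority).** *The majority of an odd number $s$ of repetitions is wrong with probability at most $e^{-sD/4}$.*

*Proof.* The Chernoff bound gives $(2\sqrt{p(1-p)})^s=\cosh(\theta/2)^{-s}$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$\log\cosh(\theta/2)=\int_0^{\theta/2}\tanh t\,dt\ge\frac\theta4\tanh\frac\theta2=\frac D4.\qquad∎$$

An *answer rule* assigns a noiseless bit to every query in every round. The algorithm receives that bit through $\mathsf{BSC}(p)$.

**Lemma A.2 (Change of measure).** *Let $\mathbb P$ and $\mathbb H$ be the laws of one algorithm's coins and answers under two answer rules. Suppose that on an event $\mathcal E$, the rules differ on at most $s$ of the queries made. Then $\mathbb H(\mathcal E)^2\le e^{2Ds}\,\mathbb P(\mathcal E)$.*

*Proof.* For one query on which the rules differ, the likelihood ratio has second moment
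$$\frac{(1-p)^2}p+\frac{p^2}{1-p}=2\cosh\theta-1\le e^{2D}. \tag{6}$$
To check the inequality, note that $2\theta\tanh(\theta/2)-\log(2\cosh\theta-1)$ vanishes at $0$. Its derivative is
$$\frac2{\cosh\theta+1}\Big(\theta-\frac{(2-\cosh\theta)\sinh\theta}{2\cosh\theta-1}\Big)\ge\frac{2(\theta-\tanh\theta)}{\cosh\theta+1}\ge0 .$$

Let $R=d\mathbb H/d\mathbb P$, and let $\nu$ count the queries made on which the rules differ. With the coins fixed, the algorithm is a finite tree. Summing over the answers from last to first and using (6) gives $\mathbb E_{\mathbb P}[R^2e^{-2D\nu}]\le1$. By Cauchy–Schwarz,
$$\mathbb H(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E_{\mathbb P}[R^2\mathbb 1_{\mathcal E}]\le e^{2Ds}\,\mathbb P(\mathcal E).\qquad∎$$

**Lemma A.3 (Likelihood sum).** *If a deterministic $k$-round search algorithm always makes at most $S$ queries, then its answer sequences $y$ satisfy*
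$$\sum_y\max_v\mathbb P_v(y)\le\Big(11\Big(1+\frac S{ka}\Big)\Big)^k .$$

*Proof.* First consider one round with $s$ queries, listed in increasing order. Every position makes the first $c$ noiseless bits equal to $1$ and the others equal to $0$, for some $c\in\{0,\dots,s\}$. Call the resulting law $P_c$.

Let $h=\lfloor1/D\rfloor$, so that $h+1\ge a/2$. Divide the values of $c$ into at most $1+2s/a$ groups, each of at most $h+1$ consecutive values. In a group starting at $c_0$, the ratios $P_c/P_{c_0}$ form a martingale in $c$ under $P_{c_0}$. By (6), its second moment is at most $e^{2Dh}\le e^2$. Doob's $L^2$ inequality bounds the expected maximum by $2e$. Summing over the groups,
$$\sum_y\max_cP_c(y)\le2e(1+2s/a)\le11(1+s/a).$$

For $k$ rounds, let $y_t$ be the answers of round $t$ and let $s_t$ be their number. The one-round bound provides probability kernels $\rho_t$ such that
$$\max_v\mathbb P_v(y_t\mid y_{<t})\le11(1+s_t/a)\,\rho_t(y_t\mid y_{<t}).$$
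Multiply over $t$, and apply the AM–GM inequality using $\sum_ts_t\le S$. Then sum over $y$. ∎

## Appendix B. Proof for Proposition II.3

Each round takes at most $2n$ votes, and each vote uses $O(a(1+g/k))$ queries. This gives the stated budget. By Lemma A.1, each vote is wrong independently with probability at most $e^{-\lambda}$.

Let $v$ be the true position, and consider the potential
$$Z=\sum_{u\ne v}\frac{\pi(u)}{\pi(v)} .$$
Initially $Z=M-1$. The output is correct if $Z<1$ at the end.

Consider one round. On each side of $v$, order the votes by increasing distance from $v$. Let $\xi\ge0$ be the least number such that, on both sides and for every $s$, at most $s/4+\xi$ of the first $s$ votes are wrong.

For $u\ne v$, let $\pi[u,v]$ be the normalized weight of the positions between $u$ and $v$, inclusive. The number $s$ of votes separating $u$ from $v$ exceeds $n\pi[u,v]-1$. These are the first $s$ votes on that side, so among them the correct votes outnumber the wrong ones by at least $s/2-2\xi$. The round therefore multiplies $\pi(u)/\pi(v)$ by at most $16^\xi2^{-s}$. The new potential satisfies
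$$Z'\le\frac{2\cdot16^\xi}{\pi(v)}\sum_{u\ne v}\pi(u)\,2^{-n\pi[u,v]} .$$

We bound this in two cases.

- If $\pi(v)\le1/2$, then $1/\pi(v)\le2Z$. The sum over each side of $v$ is at most $\int_0^\infty2^{-nt}\,dt\le3/(2n)$.
- If $\pi(v)>1/2$, the whole sum is at most $2^{-n/2}(1-\pi(v))=2^{-n/2}Z\pi(v)$.

In both cases $Z'\le12\cdot16^\xi Z/n$. After $k$ rounds, by the choice of $n$,
$$Z\le\frac{M-1}M\,16^{\xi_1+\dots+\xi_k-k}.$$
So an error requires $\xi_1+\dots+\xi_k>k$.

Condition on the earlier rounds. Since $\lambda\ge3$, we have $e^{-\lambda/4}(1+e^{-\lambda}e^\lambda)\le1$. Hence, on each side, the quantity
$$\exp\big(\lambda(\#\{\text{wrong among the first }s\}-s/4)\big)$$
is a supermartingale in $s$. The maximal inequality gives $\mathbb P(\xi>t)\le2e^{-\lambda t}$, and integrating gives $\mathbb Ee^{\lambda\xi/2}\le3$. The error probability is therefore at most $3^ke^{-\lambda k/2}\le e^{-\kappa g}$. ∎

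## Appendix C. Proof for the Upper Bound in Theorem III.1

To obtain a confidence interval, we divide $M$ positions into at most $M'$ consecutive blocks of size at most $\lceil M/M'\rceil$ and search among the blocks. If $M'=1$, no queries are needed.

### A. A Bound with Logarithmic Overhead

**Lemma C.1.** *Let $k,M\ge1$ be integers, let $g\ge1$, and put $n=(Mg^2)^{1/k}$. There is a $k$-round algorithm for $M$ positions with error at most $e^{-\kappa g}$ and $O\big(a(kn+g\log(2n))\big)$ expected queries.*

*Proof.* For $k\le2$, use Proposition II.3. Otherwise put $k'=k-2$, and let $J$ be the least integer with $2^J>4n$.

For $j<J$, let $\mathcal A_j$ be Algorithm 1 with $k'$ rounds, level $2k'j$ and $\lceil(4n/2^j)^{k'}\rceil$ blocks. Its cost is $c_j\lesssim aknj2^{-j}$, so $\sum_jc_j\lesssim akn$. We may take $\varepsilon_j=4^{-k'j}$.

For all $j\le J$ we have $w_j\le1+M(2^j/(4n))^{k'}$. Since $M/n^{k'}=n^2/g^2$,
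$$\varepsilon_{j-1}w_j\le1+\frac{n^2}{g^2}\,2^{-jk'}.$$
Thus $W\lesssim J+n/g$. Also $J\lesssim\log(2n)$. Lemma III.5 gives the result. ∎

### B. Reducing the Overhead to $1+\Lambda$

Let $r\ge3$, $k=r-2$ and $n=(N\ell^2)^{1/r}$. If $n\ge\ell^2$, then $\ell\log(2n)\lesssim n$, and Lemma C.1 with $r$ rounds and level $\ell$ suffices. So assume $n<\ell^2$, and put
$$z=\max\{n,\ell/r\},\qquad s=\frac N{z^k},\qquad G=r\log(2z).$$
These quantities satisfy
$$z\le\ell^2,\qquad\sqrt s\le\frac n\ell,\qquad\frac1s\ge\frac{(\ell/r)^{r-2}}N,\qquad e^{-G}N\le1. \tag{7}$$

Define
$$h_1=\max\{2^{k+4},s^{-1/2}\},\qquad h_{j+1}=e^{\kappa h_j/4}.$$
Since $h_1\ge32$ and $\kappa\ge1$, we have $h_{j+1}\ge h_j^2$. It follows that $h_j\ge2^{jk}$.

Let $J-1$ be the first index $j$ with $h_j\ge G$. For $j<J$, put $g_j=\min\{h_j,G\}$. Let $\mathcal A_j$ be the algorithm of Lemma C.1 with $k$ rounds, level $g_j$ and
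$$M_j=\Big\lceil\frac{(8z/2^j)^k}{g_j^2}\Big\rceil$$
blocks. Then we may take $\varepsilon_j=e^{-\kappa g_j}$, and
$$w_j\le1+s\,g_j^2\,(2^j/8)^k .$$

**Cost of the first $k$ rounds.** If $M_j=1$, then $c_j=0$. Otherwise $(M_jg_j^2)^{1/k}\le16z/2^j$, and so
$$c_j\lesssim a\big(kz2^{-j}+g_j\log(2z)\big).$$
The $h_j$ at least double at each step, so $\sum_jg_j\le3G$. Therefore
$$\sum_jc_j\lesssim a\big(rz+r\log^2(2z)\big)\lesssim arz\le ran+b .$$

**Size of $W$.** We bound the terms of $W$ in three groups.

- For $j=1$, we have $w_1\le1+sh_1^24^{-k}\le2+256s$.
- For $2\le j<J$, we have $\varepsilon_{j-1}=h_j^{-4}$. Hence $\varepsilon_{j-1}w_j\le1+sh_j^{-2}2^{jk}\le1+s2^{-j}$.
- For $j=J$, inequality (7) gives $\varepsilon_{J-1}w_J\le e^{-G}N\le1$.

Thus $W\lesssim J+\sqrt s\le J+n/\ell$.

**Number of intervals.** We have $h_2\ge\kappa\ge D$ and $h_2\ge h_1^2\ge\max\{r,1/s\}$. By (7), $h_2\ge B$. Moreover $h_{j+2}\ge e^{h_j^2/4}\ge e^{h_j}$, so
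$$\log^*h_{2+2i}\ge\log^*B+i\qquad\text{for all }i\ge0.$$
On the other hand, $G\le r\log(2\ell^2)$ and $r\le B$, which give
$$\log^*G\le\log^*\max\{r,\ell\}+O(1)\le\log^*B+\Lambda+O(1).$$
Hence $J\le2\Lambda+O(1)$.

Lemma III.5 at level $g=\ell$ now gives an $r$-round algorithm with error at most $e^{-\kappa\ell}\le\delta$. Its expected number of queries is
$$O\big(ran+b+b(J+n/\ell)\big)=O\big(ra(N\ell^2)^{1/r}+b(1+\Lambda)\big).\qquad∎$$
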